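# When Sales History Hurts: Worst-Case Regret of Thompson Sampling in Network Revenue Management

Claude

*Autonomous unpublished manuscript*

We consider a retailer who prices several products with limited inventory over $T$ periods and who starts with $n$ periods of accurate sales history. The algorithms TS-fixed and TS-update of Ferreira, Simchi-Levi and Wang absorb this history through the prior, and their Bayesian guarantees do not depend on it. We show that the history can increase their worst-case regret polynomially, and we determine by how much. With $M$ resources, each also sold on its own, and $m=\max\{2,M-1\}$, the worst-case regrets are, up to logarithmic factors,

$$\sqrt T\,\min\{1+n/T,\;T\}^{1/2-1/m}\ \text{ for TS-fixed},\qquad \sqrt T\,\min\{1+n/T,\;T^{1/3}\}^{(1/2-2/m)^+}\ \text{ for TS-update}.$$

A long history can therefore harm TS-fixed once there are four resources, and TS-update once there are six. As the network grows, the regret exponent tends to $1$ without inventory updating and to $2/3$ with it. A small random perturbation of the inventory constraint restores $\tilde O(\sqrt T)$ regret for every history length.

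*Key words*: revenue management, dynamic pricing, Thompson sampling, offline data, re-solving, worst-case regret

## 1. Introduction

A retailer rarely begins a selling season without data. It has often charged one set of prices for a long time and knows demand at those prices very well, while knowing little about the alternatives. Its inventory may also have been bought in the proportions in which the incumbent prices sell.

Thompson sampling appears well suited to this situation. Ferreira et al. (2018) adapt it to network revenue management by sampling mean demands from the posterior and solving a linear program (LP) in every period. Their algorithm TS-fixed always uses the initial inventory rate in this LP, while TS-update uses the remaining inventory. Past sales simply enter the posterior. Since the Bayesian regret bounds for both algorithms are prior-free, they are the same for any amount of history.

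We ask whether this insensitivity holds demand by demand. *Can correct sales data make these algorithms worse, and does inventory updating change the answer?* Both answers are yes. Under inventory constraints, uncertainty about the incumbent prices drives much of the exploration of *other* prices, and a long history removes that uncertainty.

### 1.1. Literature Review

One stream of work bounds worst-case regret under inventory constraints. Besbes and Zeevi (2012) separate learning from earning, and Badanidiyuru et al. (2013) obtain $\tilde O(\sqrt T)$ regret with confidence bounds. These methods are free to ignore a history, so the effect we find belongs to Thompson sampling and not to the problem. Li et al. (2021) obtain logarithmic regret when the LP is nondegenerate. With known demand, re-solving gives bounded loss under nondegeneracy (Jasin and Kumar 2012) but can lose order $\sqrt T$ without it (Bumpensanti and Wang 2020). We make no nondegeneracy assumption.

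A second stream studies pricing with prior data. Keskin and Zeevi (2014) treat a known incumbent price. Bu et al. (2022) find phase transitions in the optimal regret as the offline sample grows, in a model without inventory where more data lowers that regret. Cheung and Lyu (2024) study offline data that may be biased. Our data are unbiased and our model is correctly specified.

**Thompson sampling.** Frequentist analyses usually show that the sampled model is optimistic with constant probability (Agrawal and Goyal 2013, Abeille and Lazaric 2017). Abeille et al. (2025) avoid this requirement in certain linear bandits. Hamidi and Bayati (2020) and Zhang and Combes (2021) exhibit failures that grow with the dimension.

The closest papers involve constraints or saddle points. Saxena et al. (2020) analyze one constraint on a fixed nondegenerate instance. Gangrade and Saligrama (2025) recover optimism by coupling the perturbations of rewards and constraints. Abe et al. (2026) study plain posterior sampling in zero-sum games. In pricing, one sampled demand determines both revenue and consumption, and optimism can be essentially impossible (Section 3.3). We are not aware of earlier work on how the worst-case regret of TS-fixed or TS-update depends on historical data.

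### 1.2. Overview of Main Contribution

Our main contribution is a pair of upper bounds, with lower bounds that match them up to logarithmic factors for every history length. Both algorithms have a first phase transition at $n=T$. The damage stops growing at $n=T^2$ for TS-fixed and at $n=T^{4/3}$ for TS-update. For longer histories, the exponents of $T$ are as follows.

| Resources $M$ | $\le3$ | $4$ | $5$ | $6$ | $7$ | $\to\infty$ |
|---|---|---|---|---|---|---|
| TS-fixed | $1/2$ | $2/3$ | $3/4$ | $4/5$ | $5/6$ | $1$ |
| TS-update | $1/2$ | $1/2$ | $1/2$ | $8/15$ | $5/9$ | $2/3$ |

In Ferreira et al. (2018), TS-update has the slightly weaker guarantee, although it usually performs better in simulations. Our results separate the two algorithms polynomially in favor of TS-update. The reason is that updating feeds random demand fluctuations into the LP, and these fluctuations cause exploration.

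Section 2 gives the model, Section 3 the results, and Section 4 a remedy. All proofs are in the E-companion.

## 2. Discrete Price Thompson Sampling with a Sales History

### 2.1. Discrete Price Model

There are $N$ products, $M$ resources and $K$ price vectors $p_1,\dots,p_K\in(0,1]^N$, as well as a shut-off price with zero demand. A unit of product $i$ uses $a_{ij}\ge0$ units of resource $j$, and $A=[a_{ij}]\ne0$. Initial inventory is $I(0)=cT$ with $c\in(0,\infty)^M$, and $I(t)$ is the inventory after period $t$. We call $(A,c,p_1,\dots,p_K)$ the *network* and hold it fixed.

Demand follows Example 1 of Ferreira et al. (2018). If the offered price is $P(t)=p_k$, the demand $D(t)$ has independent Bernoulli coordinates with mean vector $d_k=(d_{ik})_i$. The matrix $d$ is unknown and lies in $[\delta,1-\delta]^{N\times K}$ for a fixed $\delta\in(0,1/4]$. Selling ends at the first period whose demand cannot be served in full.¹

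Before the season, the retailer receives $n_k$ independent demand observations at each $p_k$. The numbers $n_k$ are deterministic and $\sum_kn_k\le n$.

### 2.2. Fixed and Updated Inventory Constraints

Let $X=\{x\in\mathbb R_+^K:\sum_kx_k\le1\}$. For a demand matrix $u$ and inventory rate $z$, define

$$\mathsf{LP}(u,z):\qquad V(u,z)=\max_{x\in X}\Big\{\sum_kx_k\,p_k\cdot u_k\ :\ A^{\top}\sum_kx_ku_k\le z\Big\}.$$

Let $x(u,z)$ be any measurable choice of optimal solution.

**Algorithm 1.** Start from independent uniform priors. In each period $t$:

1. *Sample Demand*: Draw $d(t)$ from the product of Beta posteriors given all observations, including the history.
2. *Optimize Prices*: Compute $x(t)=x(d(t),c(t))$.
3. *Offer Price*: Offer $p_k$ with probability $x_k(t)$, and otherwise the shut-off price.
4. *Update*: Record the demand.

**TS-fixed** uses $c(t)=c$. **TS-update** uses $c(t)=I(t-1)/(T-t+1)$.

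## 3. Performance Analysis

### 3.1. Benchmark

We use the LP benchmark that underlies the analysis of Ferreira et al. (2018):

$$\mathrm{Regret}(T,d)=T\,V(d,c)-\mathrm E[\mathrm{Rev}(T)\mid d].$$

The expectation includes the historical sample. The benchmark is within $O(\sqrt T)$ of the optimal revenue under known demand (cf. Gallego and van Ryzin 1997). Let $\mathrm{WorstRegret}(T,n)$ be the supremum of the regret over all admissible $d$ and $(n_k)$.

Put $m=\max\{2,\operatorname{rank}(A)-1\}$ and

$$R_{\rm fix}=\sqrt T\min\{1+n/T,\,T\}^{1/2-1/m},\qquad R_{\rm upd}=\sqrt T\min\{1+n/T,\,T^{1/3}\}^{(1/2-2/m)^+}.$$

Throughout, $C$ denotes a positive constant that depends only on the network and $\delta$, and $T$ exceeds a threshold of the same kind. Neither depends on $n$ or $d$.

### 3.2. Analysis of TS-fixed and TS-update

**Theorem 1.** *In every network, both TS-fixed and TS-update satisfy*

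$$\mathrm{WorstRegret}(T,n)\le C(\log T)^C\,R_{\rm fix}.$$

The sharper bound for TS-update uses one structural condition. It holds, for example, if each product has its own stock, or if each flight leg is also sold as an itinerary.

**Assumption 1.** *For each resource, some product uses that resource and no other.*

This assumption implies $\operatorname{rank}(A)=M$.

**Theorem 2.** *Under Assumption 1, TS-update satisfies*

$$\mathrm{WorstRegret}(T,n)\le C(\log T)^C\,R_{\rm upd}.$$

**Theorem 3.** *For every $M$, there is a network with $M$ resources, $M+1$ products and two price vectors, satisfying Assumption 1, in which for all $n$*

$$\mathrm{WorstRegret}(T,n)\ge\frac{R_{\rm fix}}{C\log^5T}\ \text{ for TS-fixed},\qquad \mathrm{WorstRegret}(T,n)\ge\frac{R_{\rm upd}}{C\log^5T}\ \text{ for TS-update}.$$

The upper bounds rest on the following idea. Take the price vector that contributes the most uncertainty to the optimal solution, and resample its demand. If the LP's dual prices barely react, the new sample is optimistic with constant probability. If they do react, then either this price vector receives substantial weight or the LP is nearly degenerate. Posterior noise keeps the LP about $(T+n)^{-1/2}$ away from degeneracy. Under TS-update, inventory fluctuations also keep it about $\sqrt t/T$ away around period $t$.

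**Remark 1.** The matching concerns the dependence on $T$ and $n$ for networks of a given size. The power of $\log T$ in our upper bounds is $O(NK)$, and we do not optimize the constants.

### 3.3. Multi-Product Example

Theorem 3 uses the following network. Product $j<M$ uses one unit of resource $j$. Products $M$ and $M+1$ are two variants of an item, and each uses half a unit of resource $M$. Let $c=\frac14\mathbf 1$ and

$$p_1=(1,\dots,1,\tfrac12,\tfrac12),\qquad p_2=(1,\dots,1,\tfrac34,\tfrac14),$$

$$d_1=(\tfrac12,\dots,\tfrac12),\qquad d_2=(\tfrac12,\dots,\tfrac12,\ \tfrac12-2\Delta,\ \tfrac12+2\Delta).$$

The whole history is at the incumbent $p_2$. Both price vectors use resources in the proportions in which they are stocked, but $p_1$ earns $\Delta$ more per offer.

The sampled LP exploits this advantage fully only if the sampled resource mix of $p_1$ is balanced to within about $\Delta$, which imposes $M-1$ conditions. Optimism would require exact balance, as long as the incumbent's sample is accurate. Otherwise, $p_1$ serves only to use up the leftover stock, of size $\rho$, caused by the incumbent's sampled imbalance.

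For $M\ge4$, we show that after $\nu$ trials the probability of offering $p_1$ is at most of order

$$\big(\Delta\sqrt{\nu+1}\big)^{M-1}+\rho\sqrt{\nu+1},$$

up to logarithms. A long history makes $\rho$ small.

**Remark 2.** The comparison holds on a single instance. Let $M=7$ and $n=T^2$. For a suitable $\Delta$, TS-fixed has regret $\tilde\Omega(T^{5/6})$. If the history is deleted, the same algorithm on the same instance has regret $\tilde O(\sqrt T)$ by Theorem 1.

## 4. Extension: Perturbed Inventory Constraints

Theorem 1 suggests discarding all but $T$ historical observations. The retailer can instead keep the data and supply the missing noise directly. Let **TS-perturbed** be Algorithm 1 with

$$c(t)=c+A^\top\zeta(t),$$

where the $\zeta(t)$ are independent and uniform on $[-T^{-1/2},T^{-1/2}]^N$.

**Theorem 4.** *In every network and for every $n$, TS-perturbed satisfies*

$$\mathrm{WorstRegret}(T,n)\le C(\log T)^C\sqrt T.$$

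## 5. Conclusion

Precise knowledge of one price vector can stop Thompson sampling from exploring another when several resources are scarce. We determined the worst-case size of this effect, showed that inventory updating reduces it polynomially, and removed it with a one-line change. Two questions remain open: whether Theorem 2 holds without Assumption 1, and how the regret depends on $N$ and $K$.

## Endnotes

1. Ferreira et al. (2018) allow sales to continue after a stock-out. Our upper bounds count only earlier revenue, so they remain valid under that convention. By (E4) below, the additional expected revenue is $\tilde O(\sqrt T)$, so the lower bounds change by at most this amount.

---

# E-companion: Theoretical Analysis

**Notation.** Put $\ell=\log T$ and $\beta=\ell^2\sqrt T$. We write $a\lesssim b$ for $a\le C\ell^Cb$, and $|\cdot|$ for the Euclidean norm. For bookkeeping, the algorithm runs until period $T$ even after a stock-out, earning nothing and replacing negative inventory by zero.

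Let $\mathcal H_{t-1}$ contain everything known before $d(t)$ is drawn, including $c(t)$, and let $\pi_t$ be the posterior. Let $\nu_k(t)$ count the observations at $p_k$ before period $t$, including the history, and put $\sigma_k(t)=(\nu_k(t)+1)^{-1/2}$. The slack of the sampled LP and the forecast error are

$$y(t)=c(t)-A^\top\sum_kx_k(t)d_k(t)\ge0,\qquad \xi(t)=\sum_kx_k(t)d_k(t)-D(t).$$

**Duality.** The dual of $\mathsf{LP}(u,z)$ minimizes $\lambda\cdot z+\mu$ over $(\lambda,\mu)\ge0$ subject to $\mu\ge(p_k-A\lambda)\cdot u_k$ for all $k$. Its feasible set does not depend on $z$ and has at most $C$ vertices. Fix a measurable optimal vertex $(\lambda(u,z),\mu(u,z))$. If $z\ge c/2$, then $|\lambda(u,z)|\le C$, because $\lambda\cdot z\le V(u,z)\le N$.

The Lagrangian $\mathcal L(x,\lambda;u,z)=\lambda\cdot z+\sum_kx_k(p_k-A\lambda)\cdot u_k$ satisfies

$$\mathcal L(x,\lambda(u,z);u,z)\le V(u,z)\le\mathcal L(x(u,z),\lambda;u,z)$$

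for all $x\in X$ and $\lambda\ge0$. Hence, with $\lambda'=\lambda(u',z')$,

$$V(u,z)-V(u',z')\le\lambda'\cdot(z-z')+\sum_kx_k(u,z)\,(p_k-A\lambda')\cdot(u_k-u_k').\tag{1}$$

**The good event.** For each of the three algorithms, Lemma EC.2 provides an event $\mathcal E$ of probability at least $1-1/T$, a random variable $\Lambda\ge1$ with $\mathrm E[\Lambda\mathbf 1_{\mathcal E}]\lesssim1$, and a deterministic $T_1\ge T-C\beta$. The following hold on $\mathcal E$.

- **(E1)** For all $t,k$, $\|d_k(t)-d_k\|_\infty\le\ell\sigma_k(t)$. The density of $\pi_t$ is at least $\Lambda^{-1}\prod_k(4\sigma_k(t))^{-N}$ on $\{u:\|u_k-d_k\|_\infty\le\sigma_k(t)/\ell\text{ for all }k\}$.
- **(E2)** $\sum_t\sum_k\sigma_k(t)^2\int x_k(u,c(t))\,\pi_t(du)\le C\ell$.
- **(E3)** For every interval $J$ of periods, $\sum_{t\in J}\sum_kx_k(t)\sigma_k(t)\le C\ell\sqrt{|J|}$.
- **(E4)** No stock-out occurs through $T_1$, and $\mathrm{Rev}(T)\ge\sum_{t\le T_1}V(d(t),c(t))-C\beta$. For $s\le t\le T_1$, we have $c(t)\ge c/2$ and
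$$|(c-c(t))^+|+|(c(s)-c(t))^+|\le C\beta/(T-t+1).$$
- **(E5)** For TS-update and $s\le t\le T_1$,
$$\Big|c(t)-c(s)-\sum_{r=s}^{t-1}\frac{y(r)}{T-r}\Big|\le\frac{C\ell^2\sqrt{t-s}}{T-t+1}.$$

## EC.1. Proof for TS-fixed (Theorem 1)

The argument in this section applies to all three algorithms.

**Part (I): Reduction to one window.** Fix an outcome in $\mathcal E$ and a period $t\le T_1$. The vector $(\lfloor\log_2(\nu_k(s)+1)\rfloor)_k$ changes at most $C\ell$ times during the season. It is therefore constant on some interval $W\subseteq[1,\min\{t,T/4\}]$ of $w\ge t/(C\ell)$ periods. Put $h_k=\min_{s\in W}\sigma_k(s)/\ell$. Then

$$\ell h_k\le\sigma_k(s)\le2\ell h_k\ \ (s\in W),\qquad \sigma_k(t)\le\ell h_k,\qquad \frac1{\ell\sqrt{T+n}}\le h_k\le\frac1\ell.$$

Let $U$ be the uniform distribution on $\mathcal B=\{u:\|u_k-d_k\|_\infty\le h_k\text{ for all }k\}$.

With the run of the algorithm held fixed, we introduce auxiliary random variables. Let $s$ be uniform on $W$ and put $z=c(s)$. Define

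$$\bar x_k=\mathrm E\!\int x_k(u,z)\,U(du),\qquad \frac1\tau=\frac1w+\sum_kh_k^2\bar x_k,\qquad H(u,z)=\sum_kh_kx_k(u,z).$$

By (E1), $U\le(4\ell)^{NK}\Lambda\,\pi_s$ for $s\in W$. Thus (E2) gives

$$\tau\le T,\qquad 1/\tau\lesssim\Lambda/t.\tag{2}$$

If $u$ is independent of $s$ and its law is at most $CU$, then by the Cauchy–Schwarz inequality

$$\mathrm E\,x_k(u,z)\le C\bar x_k,\qquad \mathrm E\,H(u,z)\le C\tau^{-1/2}.\tag{3}$$

Let $c^-$ be the coordinatewise minimum of $c(s)$ over $W$. Put $x^*=x(d,c^-)$, $V^*=V(d,c^-)$, and

$$G=\inf_{u\in\mathcal B,\ s\in W}\big\{(V^*-V(u,c(s)))^++H(u,c(s))\big\}.$$

By (1) and (E4), $V(d,c)\le V^*+C\beta/T$. For $u\in\mathcal B$, (E1) gives $|u_k-d_k(t)|\le C\ell^2h_k$. Applying (1) to $(u,c(s))$ and $(d(t),c(t))$ now yields

$$V(d,c)-V(d(t),c(t))\le C\ell^2G+C\beta/(T-t+1).$$

Suppose that for some deterministic $R\ge\sqrt T$ we can show

$$\tau G\lesssim R.\tag{4}$$

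Then $G\lesssim\Lambda R/t$ by (2). Summing over $t$ and using (E4), the realized regret on $\mathcal E$ is $\lesssim\Lambda R$. The complement of $\mathcal E$ contributes at most $N$ in expectation. So (4) implies $\mathrm{Regret}(T,d)\lesssim R$.

**Part (II): The price vector with the most uncertainty.** Relabel the price vectors so that $k=1$ maximizes $x_k^*h_k$. Since $V^*>0$, we have $x_1^*>0$. Put $\kappa=1/(K+N+2)$. For $k\ge2$, draw $e_k$ independently and uniformly from $\{e:|e|\le\kappa h_k,\ (p_k-p_1)\cdot e\ge0\}$, and set

$$u_k^\circ=d_k+e_k\quad(k\ge2),\qquad u_1^\circ=d_1-\sum_{k\ge2}(x_k^*/x_1^*)\,e_k.$$

Then $|u_1^\circ-d_1|\le K\kappa h_1$ and $\sum_kx_k^*u_k^\circ=\sum_kx_k^*d_k$. So $x^*$ is feasible for $\mathsf{LP}(u^\circ,z)$, with objective value $V^*+\sum_{k\ge2}x_k^*(p_k-p_1)\cdot e_k\ge V^*$.

Let $a=A\mathbf 1$ and $\mathcal S=\operatorname{range}(A)\cap a^\perp$. Then $\dim\mathcal S\le m$, and $a^\perp$ is the orthogonal sum of $\ker A^\top$ and $\mathcal S$. Since $u_1^\circ\ge(\delta/2)\mathbf 1$ and $a\ge0$, the distance from $u_1^\circ$ to $a^\perp$ is at least $\delta/2$.

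Draw independently and uniformly $\alpha\in[0,1]$, $v\in\{v\in\ker A^\top:|v|\le1,\ p_1\cdot v\ge0\}$, and $v'$ in the unit ball of $\mathcal S$. For $r\in[0,1]$, let $u^r\in\mathcal B$ equal $u^\circ$ except for

$$u_1^r=(1+\kappa h_1\alpha)u_1^\circ+\kappa h_1(v+rv').$$

By a change of variables, the law of $u^r$ is at most $Cr^{-m}U$ for $r>0$. At $r=0$, dividing $x_1^*$ by $1+\kappa h_1\alpha$ preserves consumption and does not lower revenue. Hence $V(u^0,z)\ge V^*$.

We now use the dyadic argument behind the Sobolev–Poincaré inequality. For an integer $L\ge0$, apply (1) along $r=0,2^{-L},\dots,\frac12,1$:

$$(V^*-V(u^1,z))^+\le Ch_1\Big(2^{-L}+\sum_{j=1}^L2^{-j}x_1(u^{2^{-j}},z)\Big).$$

The right side has expectation at most $Ch_1(2^{-L}+2^{L(m-1)}\bar x_1)$. Choose $2^{-L}\le\bar x_1^{1/m}<2^{1-L}$, or let $L\to\infty$ if $\bar x_1=0$. Together with (3), this gives

$$G\le C\tau^{-1/2}+Ch_1\bar x_1^{1/m}.$$

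We have $h_1^2\bar x_1\le1/\tau$. Moreover, $h_1\bar x_1^{1/m}$ is at most $(h_1^2\bar x_1)^{1/m}$, and when positive it equals $(h_1^2\bar x_1)^{1-1/m}(h_1\bar x_1)^{2/m-1}$. Therefore

$$\tau G\le C\sqrt T+C\tau^{1/m}\min\{\tau,\ 1/(h_1\bar x_1)\}^{1-2/m}.\tag{5}$$

**Part (III): Optimism or unstable dual prices.** Draw $e,e'$ independently and uniformly from the ball of radius $\kappa h_1$. Let $u,u'\in\mathcal B$ equal $u^\circ$ except for $u_1=u_1^\circ+e$ and $u_1'=u_1^\circ+e'$. Both laws are at most $CU$. Write $x,\lambda,\mu$ and $x',\lambda',\mu'$ for the solutions at $(u,z)$ and $(u',z)$, and put

$$g=p_1-A\lambda,\qquad g'=p_1-A\lambda',\qquad\gamma=|A(\lambda-\lambda')|.$$

Call $(u,u',s)$ *unstable* if $\gamma>|g|/2$. By the properties of $u^\circ$,

$$V(u',z)\ge\mathcal L(x^*,\lambda';u',z)\ge V^*+x_1^*\,g'\cdot e'.$$

Since $e'$ is independent of $g$, the event $g\cdot e'\ge\kappa h_1|g|/2$ has probability at least some $\chi>0$ that depends only on $N$. If this event occurs and the triple is stable, then $g'\cdot e'\ge0$, so $V(u',z)\ge V^*$.

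Suppose that instability has probability less than $\chi/2$. Then $V(u',z)\ge V^*$ with probability at least $\chi/2$. By (3) and Markov's inequality, $G\le C\tau^{-1/2}$, so (4) holds with $R=\sqrt T$. In all the upper bound proofs, we may therefore assume that

$$\mathbb P(\text{unstable})\ge\chi/2.\tag{6}$$

For an unstable triple, $\gamma>0$, $|g|\le2\gamma$ and $|g'|\le3\gamma$. Since $|e-e'|\le h_1$, inequality (1) gives

$$|V(u,z)-V(u',z)|\le3\gamma h_1(x_1+x_1').\tag{7}$$

**Part (IV): Posterior noise prevents degeneracy.** This step is in the spirit of smoothed analysis (Spielman and Teng 2004). Define

$$\mathcal P=\{b\in\mathbb R^N:A^\top b\le z\},\qquad\mathcal Q=X\times\mathcal P,\qquad\Phi(\hat x,b)=\sum_k\hat x_ku_k-b.$$

Call $(u,z)$ *$\rho$-regular* if, for every face $F$ of $\mathcal Q$ with $\dim F<N$, the set $\Phi(F)$ is at distance more than $\rho$ from the origin. Let $h=\min_kh_k$.

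*Claim 1: For $\rho\le h$, regularity fails with probability at most $C\rho/h$.*

It suffices to fix $z$, take $u\sim U$, and treat one of the at most $C$ faces. Put $u_0=0$. The face is specified by a set $S\subseteq\{0,\dots,K\}$ of vertices of $X$ and a face $F'$ of $\mathcal P$, with $|S|-1+\dim F'<N$. Failure means that $|\sum_{k\in S}\hat x_ku_k-b|\le\rho$ for some $b\in F'$ and probability weights $\hat x$ on $S$.

The face $F'$ is proper, so $(A^\top b)_j=z_j\ge c_j/2$ for some $j$, and $|b|\ge1/C$. Since $\rho\le1/\ell$, some $k\in S\setminus\{0\}$ has $\hat x_k\ge1/C$. Solving for $u_k$ places it within $C\rho$ of the affine hull of $F'\cup\{u_l:l\in S\setminus\{k\}\}$. This hull has dimension less than $N$ and is independent of $u_k$. The event thus has probability at most $C\rho/h_k$, and a union bound over $k$ proves the claim.

*Claim 2: If $(u,z)$ is $\rho$-regular and $|\zeta|\le\rho$, then $\mathsf{LP}(u,z+A^\top\zeta)$ has a feasible solution $\hat x\le2x$ of value $V(u,z)+A\lambda\cdot\zeta$.*

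Let $q$ be a vertex of the polytope $\mathcal Q\cap\ker\Phi$, and let $F$ be the face of $\mathcal Q$ that contains $q$ in its relative interior. Since $q$ is a vertex, $\Phi$ is injective on the affine hull of $F$. Regularity then forces $\dim F=N$. The boundary of $\Phi(F)$ consists of images of smaller faces, so $\Phi(F)$ contains the ball of radius $\rho$ about the origin. Hence there is a $\dot q$ with $q\pm\dot q\in\mathcal Q$ and $\Phi(\dot q)=\zeta$.

By taking convex combinations, the same holds for every point of $\mathcal Q\cap\ker\Phi$, in particular for $(x,\sum_kx_ku_k)$. We obtain $x\pm\dot x\in X$, feasible for the rates $z\pm A^\top\zeta$. By weak duality their values are at most $V(u,z)\pm A\lambda\cdot\zeta$. The two values sum to $2V(u,z)$, so both bounds are equalities. Take $\hat x=x+\dot x$, which is at most $2x$ because $x-\dot x\ge0$.

Now choose $\rho=h/C$ so that regularity fails with probability at most $\chi/4$. By (6), with probability at least $\chi/4$ the triple is unstable and $(u,z)$ is regular. On this event, Claim 2 with $\zeta=\rho A(\lambda-\lambda')/\gamma$ gives

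$$V(u',z)\ge\mathcal L(\hat x,\lambda';u',z)\ge V(u,z)+\rho\gamma-6\gamma h_1x_1.$$

Comparing with (7), we get $\rho\le9h_1(x_1+x_1')$. Taking expectations and using (3),

$$1/(h_1\bar x_1)\le C/h\lesssim\sqrt{T+n}.\tag{8}$$

By (5), (8) and $\tau\le T$,

$$\tau G\lesssim\sqrt T+T^{1/m}\min\{T,\sqrt{T+n}\}^{1-2/m}\le2R_{\rm fix}.$$

This is (4), and Theorem 1 follows. ∎

## EC.2. Proof for TS-update (Theorem 2)

We keep the notation of Section EC.1 and assume (6). We also intersect $\mathcal E$ with the event of Lemma EC.3, which changes the regret bound by at most $N$.

**Part (I): Instability confines the inventory to a slab.** Let $\bar H(u)=w^{-1}\sum_{s\in W}H(u,c(s))$. By (3), (6) and Markov's inequality, with probability at least $\chi/4$ the triple is unstable and

$$x_1+x_1'\le C\bar x_1,\qquad\bar H(u)+\bar H(u')\le C\tau^{-1/2}.$$

Fix $u,u'$ for which this holds in at least $\chi w/4$ periods. There are at most $C$ pairs of dual vertices. Hence the same $(\lambda,\mu)$ and $(\lambda',\mu')$ occur on a set $S$ of at least $w/C$ of these periods. Put $\omega=(\lambda-\lambda')/\gamma$ and $\theta=(\mu'-\mu)/\gamma$. By (7),

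$$|A\omega|=1,\qquad|\omega\cdot c(s)-\theta|\le Ch_1\bar x_1\quad\text{for all }s\in S.\tag{9}$$

**Part (II): Unused stock moves the inventory little across the slab.** Let $s_1=\min S$, $J=\{s\in W:s\ge s_1\}$, and $\Sigma=\sum_{s\in J}\lambda\cdot y(s)$. Dual feasibility gives $\sum_kx_k(s)(p_k-A\lambda)\cdot u_k\le\mu$. Replacing $u$ by $d(s)$ and using (E1),

$$\lambda\cdot y(s)\le\mu+\lambda\cdot c(s)-V(d(s),c(s))+C\ell\sum_kx_k(s)\sigma_k(s).$$

Put $\epsilon=\ell^2\sqrt w/T$. For $s\in J$, (1), (E1) and (E5) give

$$V(d(s),c(s))\ge V(u,c(s))-C\ell^2H(u,c(s)),$$

$$V(u,c(s))\ge V(u,c(s_1))-C\epsilon=\mu+\lambda\cdot c(s_1)-C\epsilon,$$

$$\lambda\cdot(c(s)-c(s_1))\le\frac{4\Sigma}{3T}+C\epsilon.$$

Combine these four inequalities and sum over $J$. By (E3) and $w\le T/4$,

$$\Sigma\le\Sigma/3+C\ell^2\big(\sqrt w+w\bar H(u)\big).$$

Since $\tau\le w$, it follows that $\Sigma\le C\ell^2w/\sqrt\tau$. The same bound holds for $\lambda'$.

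Next we show that $|\omega_j|\le C(\lambda_j+\lambda_j')$ for every $j$. By Assumption 1, some product $i$ uses only resource $j$. If $\gamma\ge p_{i1}/4$, the bound is immediate. Otherwise,

$$a_{ij}\lambda_j\ge p_{i1}-|g|\ge p_{i1}/2\qquad\text{and}\qquad a_{ij}|\omega_j|\le|A\omega|=1,$$

which again gives the bound. Since $y(s)\ge0$, we conclude that

$$\sum_{s\in J}|\omega\cdot y(s)|\le C\ell^2w/\sqrt\tau.\tag{10}$$

**Part (III): The slab cannot be thin.** Lemma EC.3, together with (9) and (10), gives

$$w\le C(1+Th_1\bar x_1)\,\ell^2w/\sqrt\tau.$$

Thus either $\tau\lesssim1$ or $1/(h_1\bar x_1)\lesssim T/\sqrt\tau$. In both cases, (5) and (8) imply $\tau G\lesssim\sqrt T+f(\tau)$, where

$$f(\tau)=\tau^{1/m}\min\{\tau,\ \sqrt{T+n},\ T/\sqrt\tau\}^{1-2/m}.$$

Let $r=\min\{1+n/T,T^{1/3}\}$. The last entry of the minimum gives $f(\tau)\le\sqrt T(T/\tau)^{1/2-2/m}$. This is at most $R_{\rm upd}$ if $m\le4$ or if $\tau\ge T/r$. If $m>4$ and $\tau<T/r$, then $\min\{\tau,\sqrt{T+n}\}\le\sqrt{Tr}$, so

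$$f(\tau)\le(T/r)^{1/m}(Tr)^{1/2-1/m}=R_{\rm upd}.$$

Hence (4) holds with $R=R_{\rm upd}$. ∎

## EC.3. Proof of the Lower Bounds (Theorem 3)

We use the network of Section 3.3 with $n_1=0$ and $n_2=n$. For any demand vector $D$,

$$p_1\cdot D=\mathbf 1\cdot A^\top D,\qquad p_2\cdot D=\mathbf 1\cdot A^\top D-(D_{M+1}-D_M)/4.$$

Also $V(d,c)=M/4$. Let $T'$ be the number of periods served. Then $T'\ge\lfloor T/4\rfloor$, and $\min\{T'+1,T\}$ is a stopping time. By optional stopping, for any $t_0\le T/8$,

$$\mathrm{Regret}(T,d)\ge\mathrm E[\mathbf 1\cdot I(T')]+\Delta\sum_{t\le t_0}\mathrm E[x_2(t)]-\tfrac14.\tag{11}$$

**Part (I): The square-root term.** If instead all $d_{ik}=1/4$, then still $V(d,c)=M/4$, and (11) holds with $\Delta=0$. Total use of resource $M$ is stochastically dominated by $\frac12\mathrm{Bin}(2T,\frac14)$, whose mean equals the initial inventory. The expected leftover is therefore at least $\sqrt T/C$. This gives $\mathrm{WorstRegret}(T,n)\ge\sqrt T/C$ and settles the case $M\le3$.

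From now on $m=M-1\ge3$, and $d$ is as in Section 3.3.

**Part (II): Parameters.** Let an integer $t_0\le T/8$ and a real number $r$ satisfy

$$\ell^9\le r\le t_0,\qquad rt_0\le n,\qquad\text{and, for TS-update only,}\quad rt_0^2\le T^2.\tag{12}$$

Set

$$\Delta=\ell^{-5}t_0^{-1/2}r^{1/2-1/m},\qquad\rho=\ell/\sqrt{rt_0},\qquad\nu^*=\lceil\ell^6t_0/r\rceil.$$

Then $\rho\le\Delta\le\ell^{-5}$ and $\nu^*\le2t_0/\ell^3$. Let $\Pi$ be the orthogonal projection of $\mathbb R^M$ onto $\mathbf 1^\perp$. For $t\le t_0$, let $\mathcal G_t$ be the event that

- (a) $\nu_1(t)<\nu^*$;
- (b) the hypothesis of Lemma EC.1 holds for all current empirical means, with $Z=3\ell$;
- (c) $\|d_2(t)-d_2\|_\infty\le\rho$;
- (d) $|\Pi c(t)|\le\rho$.

Conditions (b)–(d) hold for all $t\le t_0$ with probability $1-o(1)$. For (b), this is the Chernoff bound, applied to at most $T+1$ sample sizes per coordinate. For (c), it follows from Lemma EC.1 and $\ell\sigma_2(t)\le\rho$. Condition (d) is trivial for TS-fixed. For TS-update,

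$$\Pi c(t)=-\frac{1}{T-t+1}\sum_{s<t}\Pi A^\top D(s).$$

The sum is a martingale because $\Pi A^\top d_k=0$. Azuma's inequality gives $|\Pi c(t)|\le\ell\sqrt{t_0}/T\le\rho$ for all $t\le t_0$ with probability $1-o(1)$.

**Part (III): The sampled LP.** Work on $\mathcal G_t$. Write $z=c(t)\in[\frac18,\frac27]^M$, $b_k=A^\top d_k(t)\in[0,1]^M$, $x=x(t)$ and $y=y(t)$. By (c), the sampled objective equals $\mathbf 1\cdot(z-y)-\tilde\Delta x_2$ for some $\tilde\Delta\in[0,2\Delta]$.

Compare $x$ with the solution that uses only $p_2$, with weight $x_2^0=\min_jz_j/(b_2)_j<1$. Its slack $y^0$ has a zero coordinate and satisfies $|\Pi y^0|\le C\rho$. Hence $\mathbf 1\cdot y^0\le C\rho$, and optimality of $x$ gives

$$\mathbf 1\cdot y\le C\rho+\tilde\Delta(x_2^0-x_2).$$

Any coordinate of the identity $(x_2^0-x_2)b_2=x_1b_1+y-y^0$ gives $x_2^0-x_2\le3(x_1+\mathbf 1\cdot y)$. Since $\Delta$ is small, we obtain

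$$\mathbf 1\cdot y\le C(\rho+\Delta x_1).$$

In particular, $x_1+x_2\ge z_1-y_1\ge1/10$. Applying $\Pi$ to $x_1b_1+x_2b_2+y=z$ gives $x_1|\Pi b_1|\le C(\rho+\Delta x_1)$. Consequently,

$$x_1\le\mathbf 1\{|\Pi b_1|\le C\Delta\}+C\rho/|\Pi b_1|.\tag{13}$$

**Part (IV): Slow exploration.** Condition on $\mathcal H_{t-1}$ and $d_2(t)$, which determine $\mathcal G_t$. The coordinates of $b_1$ are then independent. On $\mathcal G_t$, the first $m$ of them have densities at most $\ell\sqrt{\nu^*}$, by Lemma EC.1. If $|\Pi b_1|\le v$, each of these lies within $2v$ of the last coordinate. So this event has probability at most $(4v\ell\sqrt{\nu^*})^m$.

As $m\ge2$, integrating this bound shows that $1/|\Pi b_1|$ has conditional mean at most $C\ell\sqrt{\nu^*}$. By (13) and the choice of parameters,

$$\sum_{t\le t_0}\mathrm E[x_1(t)\mathbf 1_{\mathcal G_t}]\le Ct_0\big[(\ell\Delta\sqrt{\nu^*})^m+\ell\rho\sqrt{\nu^*}\big]\le C\nu^*/\ell.$$

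If (b)–(d) always hold and (a) fails, then $p_1$ was offered $\nu^*$ times in periods where $\mathcal G_t$ held. By Markov's inequality, this has probability at most $C/\ell$. Hence $\mathbb P(\mathcal G_t)\ge1/2$ for all $t\le t_0$, and

$$\sum_{t\le t_0}\mathrm E[x_2(t)]\ge t_0/20-C\nu^*/\ell\ge t_0/40.$$

By (11), the regret is at least $\sqrt{t_0}\,r^{1/2-1/m}/(C\ell^5)$. It remains to choose $t_0$ and $r$.

- For TS-fixed, take $t_0=\lfloor T/8\rfloor$ and $r=\min\{n/T,t_0\}$.
- For TS-update, Part (I) suffices if $m\le4$ or $n\le T$. Otherwise, put $\eta=\min\{n/T,T^{1/3}\}$ and take $t_0=\lfloor T/(8\eta)\rfloor$ and $r=\eta^2/16$.

If $r<\ell^9$, the claimed bound follows from Part (I). If $r\ge\ell^9$, then (12) holds, and $\sqrt{t_0}\,r^{1/2-1/m}$ is at least $R_{\rm fix}/C$ or $R_{\rm upd}/C$, respectively. ∎

## EC.4. Proof for TS-perturbed (Theorem 4)

For a unit vector $v$, we have $\mathbb P(|v\cdot\zeta(s)-\theta|\le\rho)\le C\rho\sqrt T$. Apply Hoeffding's inequality to every interval $J$ and to a grid of mesh $1/T$ in $(v,\theta,\rho)$. Only $\rho\le1$ and $|\theta|\le C$ need to be considered. With probability at least $1-1/T$, simultaneously for all parameters,

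$$\#\{s\in J:|v\cdot\zeta(s)-\theta|\le\rho\}\le C\big(\rho\sqrt T\,|J|+\ell\sqrt{|J|}\big).$$

Intersect $\mathcal E$ with this event and assume (6). The derivation of (9) used neither Assumption 1 nor the updating rule. Taking $v=A\omega$ and $J=W$ therefore gives

$$w\le C\big(h_1\bar x_1\sqrt T\,w+\ell\sqrt w\big).$$

So either $\tau\le w\lesssim1$ or $1/(h_1\bar x_1)\le C\sqrt T$. In both cases, (5) gives (4) with $R=\sqrt T$. ∎

## EC.5. Lemmas

We write $\mathrm{kl}$ for the Bernoulli relative entropy.

**Lemma EC.1.** *Let $\hat d$ be the mean of $\nu$ binary observations, let $\sigma=(\nu+1)^{-1/2}$, and let $d\in[\delta,1-\delta]$. Suppose that $\nu\,\mathrm{kl}(\hat d,d)\le Z\le3\ell$, where the left side is zero if $\nu=0$. Then the posterior density $f$ under the uniform prior satisfies*

$$f(u)\ge\frac{e^{-Z}}{4\sigma}\ \text{ for }|u-d|\le\frac\sigma\ell,\qquad f\le\frac\ell\sigma,\qquad\int_{|u-d|>\ell\sigma}f(u)\,du\le T^{-3}.$$

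*Proof.* The case $\nu=0$ is immediate. Otherwise,

$$f(u)=(\nu+1)\,q\,e^{-\nu\,\mathrm{kl}(\hat d,u)},\qquad q=\mathbb P(\mathrm{Bin}(\nu,\hat d)=\nu\hat d).$$

We have $q=1$ if $\hat d\in\{0,1\}$. In the other cases, $8^{-1/2}\le q\sqrt{\nu\hat d(1-\hat d)}\le\pi^{-1/2}$ (Cover and Thomas 2006, Lemma 17.5.1). Thus $(\nu+1)q\ge1/(\sqrt2\sigma)$.

Pinsker's inequality gives $|\hat d-d|\le\sigma\sqrt{3\ell}$. For $|u-d|\le\sigma/\ell$, the exponent therefore has derivative of size $\nu|u-\hat d|/(u(1-u))\le C\sqrt\ell/\sigma$. It differs from its value at $d$ by at most $1$, which proves the first bound.

If $\nu\ge12\ell/\delta^2$, then $\hat d\in[\delta/2,1-\delta/2]$ and $(\nu+1)q\le C/\sigma$. Otherwise, $(\nu+1)q\le\nu+1\le C\sqrt\ell/\sigma$. By Pinsker's inequality again, $f(u)\le(\ell/\sigma)e^{-(u-\hat d)^2/\sigma^2}$. The other two bounds follow. ∎

**Lemma EC.2.** *For each of the three algorithms, there exist $\mathcal E$, $\Lambda$ and $T_1$ with the properties stated at the beginning of the E-companion.*

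*Proof.* Generate the observations at each price vector in advance, with empirical means $\hat d_{ik,\nu}$. The variables

$$Z_{ik}=\max_{n_k\le\nu\le n_k+T}\nu\,\mathrm{kl}(\hat d_{ik,\nu},d_{ik})$$

are independent. We bound them by peeling, as in Garivier and Cappé (2011). The maximal Chernoff inequality states that

$$\mathbb P\big(\exists\,\nu\ge a:\mathrm{kl}(\hat d_{ik,\nu},d_{ik})\ge v\big)\le2e^{-av}.$$

Whatever $n_k$ is, the positive values of $\nu$ are covered by $C\ell^2$ blocks $[a,(1+1/\ell)a]$. Hence $\mathbb P(Z_{ik}\ge v)\le C\ell^2e^{-v}$ for $v\le3\ell$. Integrating, $\mathrm E[e^{Z_{ik}}\mathbf 1\{Z_{ik}\le3\ell\}]\le C\ell^3$.

Put $\Lambda=\exp(\sum_{i,k}Z_{ik})$, and include in $\mathcal E$ the event that all $Z_{ik}\le3\ell$. Independence gives $\mathrm E[\Lambda\mathbf 1_{\mathcal E}]\lesssim1$. By Lemma EC.1, this event and (E1) hold except with probability $O(T^{-2})$.

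Let $Y_t=\sum_k\sigma_k(t)^2\mathbf 1\{P(t)=p_k\}\in[0,1]$. Then $\sum_tY_t\le K(1+\ell)$. Since $e^{-v}\le1-v/2$ on $[0,1]$, the process $\exp\sum_{s\le t}(\frac12\mathrm E[Y_s\mid\mathcal H_{s-1}]-Y_s)$ is a supermartingale. Markov's inequality gives (E2) except with probability $T^{-2}$.

For each interval $J$, we have $\sum_{t\in J}\sum_k\sigma_k(t)\mathbf 1\{P(t)=p_k\}\le2\sqrt{K|J|}$. Azuma's inequality and a union bound over intervals give (E3), except with probability $T^{-2}$. Applied to demand and revenue, and combined with (E1) and (E3), they likewise give

$$\Big|\sum_{t\in J}\xi(t)\Big|+\Big|\sum_{t\in J}\big(V(d(t),c(t))-P(t)\cdot D(t)\big)\Big|\le C\ell^2\sqrt{|J|}.\tag{14}$$

Let $\mathcal E$ be the intersection of these events. Put $T_1=T-\lceil C_0\beta\rceil$ for a sufficiently large constant $C_0$.

For TS-fixed and TS-perturbed, $|c(t)-c|\le C/\sqrt T$. By (14), cumulative resource demand through period $t$ is at most $ct+C\beta\mathbf 1$. This proves (E4).

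For TS-update, as long as no stock-out has occurred,

$$c(s+1)-c(s)=\frac{y(s)+A^\top\xi(s)}{T-s}.\tag{15}$$

Summation by parts and (14) give (E5) up to the first stock-out. Since $y(s)\ge0$, this implies $I(t-1)\ge(T-t+1)c-C\beta\mathbf 1$. For $t\le T_1$, the right side is at least $(T-t+1)c/2\ge A^\top\mathbf 1$, so period $t$ is served in full. By induction, no stock-out occurs through $T_1$. Thus (E5) holds, and together with (14) it gives (E4). ∎

**Lemma EC.3.** *Consider TS-update under Assumption 1. On $\mathcal E$, except with probability $1/T$, the following holds for all intervals $J\subseteq[1,T/4]$, all $\omega$ with $|A\omega|=1$, all $\theta\in\mathbb R$ and all $\rho\ge0$:*

$$\#\{s\in J:|\omega\cdot c(s)-\theta|\le\rho\}\le C(1+T\rho)\Big(\ell^2\sqrt{|J|}+\sum_{s\in J}|\omega\cdot y(s)|\Big).$$

*Proof.* We use a discrete form of Tanaka's formula. Fix the parameters and put

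$$Q_s=T(\omega\cdot c(s)-\theta),\qquad\varepsilon_s=\frac T{T-s}\,\omega\cdot\big(c(s)-A^\top D(s)\big),\qquad\iota_s=\mathbf 1\{|Q_s|\le T\rho\}.$$

On $\mathcal E$, (15) gives $Q_{s+1}-Q_s=\varepsilon_s$. Since $|\omega|\le C$ and $0\le c(s)\le2c$, we have $|\varepsilon_s|\le C_1$ for a constant $C_1$.

Let $\mathrm E_s$ denote expectation given $\mathcal H_{s-1}$ and $d(s)$. On $\mathcal E$,

$$|\mathrm E_s\varepsilon_s|\le2|\omega\cdot y(s)|+C\ell\sum_kx_k(s)\sigma_k(s),\qquad\mathrm E_s\varepsilon_s^2\ge\delta(1-\delta)\sum_kx_k(s)\ge1/C.$$

The second bound uses the independence of the product demands and $|A\omega|=1$. Its last step holds because sampled revenues are almost surely positive, so either $\sum_kx_k(s)=1$ or a resource constraint binds, and $c(s)\ge c/2$.

Let $r=T\rho+C_1$, and let $\varphi$ be a convex function with $\varphi'(v)=\max\{-1,\min\{1,v/r\}\}$. Then

$$\varphi(Q_{s+1})-\varphi(Q_s)\ge\varphi'(Q_s)\varepsilon_s+\iota_s\varepsilon_s^2/(2r).$$

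Since $\varphi$ is $1$-Lipschitz, summing over $J$ gives

$$\sum_{s\in J}\iota_s\varepsilon_s^2\le2r\Big(\Big|\sum_{s\in J}\varepsilon_s\Big|+\Big|\sum_{s\in J}\varphi'(Q_s)\varepsilon_s\Big|\Big).$$

By Azuma's inequality, each of these three sums is within $C\ell\sqrt{|J|}$ of the sum of its conditional means, except with probability $2e^{-\ell^2}$. The moment bounds above and (E3) now give the claim for the fixed parameters.

Finally, only $\rho\le1$ and $|\theta|\le C$ need to be considered. Take a union bound over all intervals and over a $1/T$-net of the parameters, which has at most $T^C$ points. Moving to the nearest net point changes the required width by at most $C/T$, and changes $\sum_{s\in J}|\omega\cdot y(s)|$ by at most $C$. Both changes are absorbed in the constant. ∎
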